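\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\noindent\textbf{Proof:}\ }{\hfill$\square$\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{Synchronization on All Unitary Groups is an Undecidable Property of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For identical agents on $U(n)$ coupled through the potential $\re\tr(I-g)$, the Laplacian flow is the Kuramoto model when $n=1$ and the Lohe model in general. Over a tree, it reaches consensus from almost every initial condition, whatever the value of $n$. We show that no algorithm decides whether a connected, undirected, unweighted graph has this property for all $n$, either for first-order or for damped second-order agents. We also construct, for every $d$, a graph that has almost global consensus on $U(n)$ exactly when $n<d$. Both results come from networks whose stable equilibria encode projections obeying prescribed linear relations. The first also uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$. The rotation groups behave differently. For the same potential, a connected graph on $N$ vertices that has no spurious local minimum on $SO(n)$ for $n<N$ has none for any $n$, so the absence of such minima on all rotation groups is decidable.
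\end{abstract}

\section{Introduction}

A basic problem about coupled oscillators is to identify the graphs over which they synchronize from almost every initial condition. On the circle, these include trees, sufficiently good expanders \cite{expanders} and sufficiently dense graphs \cite{Taylor12,KST,LZ,OK}. Lohe \cite{Lohe} extended the model from the circle $U(1)$ to the unitary groups $U(n)$. For that model on general graphs, stability is studied in \cite{DeVille}, and a domain of attraction independent of $n$ is given in \cite{LLZ}. On simply connected real Stiefel manifolds every connected graph synchronizes \cite{MTG,MB}. On $U(n)$ and $SO(n)$ long cycles do not \cite{Markdahl}, so on these groups the graph matters.

Seshan, Banavar and Mahindrakar \cite{SBM} treat first and second-order consensus on Lie groups with a bi-invariant metric as gradient flows of a spring-like energy. Their global result concerns trees, and the condition that it places on the graph does not involve the group. In closing, they ask for a characterization of the graphs with almost global consensus, and for the extension of the known examples from the circle to all compact Lie groups. They also single out $U(n)$ with the potential $\re\tr(I-g)$, since every compact Lie group embeds in a unitary group. This suggests two questions. Which graphs share with trees the property of synchronizing on every unitary group? Is it enough to test the circle, or at least finitely many groups?

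We show that the first question has no algorithmic answer, and that the answer to the second is no. For the potential $\re\tr(I-g)$ and connected undirected graphs, the results are the following.
\begin{enumerate}
\item It is undecidable whether an unweighted graph has almost global consensus on every $U(n)$. This holds for the first-order and for the second-order flow. The set of such graphs is not even recursively enumerable, so no effective list of checkable sufficient conditions covers it (Theorem \ref{undec}).
\item For every $d\geq1$ there is an unweighted graph with almost global consensus on $U(n)$ exactly when $n<d$. For $d=2$, it synchronizes Kuramoto oscillators but not agents on $U(2)$ (Theorem \ref{threshold}).
\item The first dimension in which synchronization fails is not bounded by any computable function of the number of agents (Corollary \ref{busy}).
\item For $N$ agents on the rotation groups, a spurious local minimum in any dimension yields one in a dimension less than $N$. Hence the absence of spurious local minima on all $SO(n)$ is decidable (Theorem \ref{rot} and Corollary \ref{rotdec}), whereas on all $U(n)$ it is not.
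\end{enumerate}

The closest earlier result known to us is due to Taylor \cite{Taylor15}. He showed that detecting a stable non-consensus equilibrium of a weighted Kuramoto network is NP-hard, by encoding a partition problem in the windings of paths. The undecidability proved here comes from the quantifier over $n$, and it needs variables that do not commute.

Our variables are cycles with one weak edge, similar to a superconducting ring with a weak link that holds a flux quantum. On $U(n)$, such a cycle winds once on a subspace and not at all on its complement, and so it stores a projection. We tune each cycle to be on the verge of unwinding and couple the cycles weakly. The winding then survives only if the projections nearly satisfy a prescribed linear system, with estimates that are uniform in $n$. The theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY} supplies undecidable systems. It is used only for items 1 and 3, and for the statement about $U(n)$ in item 4.

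\section{Mathematical Preliminaries}

For matrices, let $\langle X,Y\rangle=\re\tr(X^*Y)$. Let $\|\cdot\|_F$ be the corresponding Frobenius norm and $\|\cdot\|$ the operator norm. Write $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2\ii$. The notation $X\succeq0$ means that $X$ is Hermitian and positive semi-definite. All projections are orthogonal, and $P^\perp=I-P$.

\subsection{Graph Theoretic and Geometric Preliminaries}

All graphs are finite, undirected and connected, with weights $a_{ij}=a_{ji}\geq0$ and $a_{ii}=0$. A graph is unweighted if every $a_{ij}$ is $0$ or $1$. Let $G$ be $U(n)$ or $SO(n)$, with the bi-invariant metric $\langle\cdot,\cdot\rangle$, and let $V(g)=\re\tr(I-g)$. The total potential of a configuration $U\in G^N$ is
\begin{align*}
V_T(U)=\sum_{i<j}a_{ij}V(U_j^{-1}U_i)=\frac12\sum_{i<j}a_{ij}\|U_i-U_j\|_F^2 .
\end{align*}
It is invariant under a common left translation of the agents. The Laplacian flows of \cite{SBM}, with gains $k_P,k_D>0$, are
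\begin{align}
\dot U&=-k_P\grad V_T, \label{first}\\
\nabla_{\dot U}\dot U&=-k_P\grad V_T-k_D\dot U. \label{second}
\end{align}
A configuration is a \emph{consensus} if all the $U_i$ are equal. A flow has \emph{almost global consensus} if it approaches the set of consensus configurations from almost every initial state. No Morse property of $V$ will be used. In fact, its critical points on $U(n)$ satisfy $g^2=I$ and are in general not isolated.

A configuration is a critical point of $V_T$ exactly when each matrix $\Lambda_i=\sum_ja_{ij}U_jU_i^*$ is Hermitian. Differentiating twice along $e^{tX_i}U_i$ gives, at a critical point and for tangent vectors $\xi_i=X_iU_i$,
\begin{align}
\Hess V_T(\xi,\xi)=\sum_i\langle\xi_i,\Lambda_i\xi_i\rangle-\sum_{i,j}a_{ij}\langle\xi_i,\xi_j\rangle . \label{hess}
\end{align}
A critical point is \emph{second-order} if this form is positive semi-definite. The next lemma is a matrix version of the cut condition in \cite{Taylor12}.

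\begin{lem}\label{cut}
At a second-order critical point on $U(n)$, every set $S$ of vertices satisfies $\Gamma_S:=\sum_{i\in S,\,j\notin S}a_{ij}U_iU_j^*\succeq0$.
\end{lem}
\begin{pf}
Multiply the agents in $S$ on the left by $e^{\ii tH}$, with $H$ Hermitian. The potential becomes a constant minus $\re\tr(e^{\ii tH}\Gamma_S)$. Hence $\im\tr(H\Gamma_S)=0$ and $\re\tr(H^2\Gamma_S)\geq0$ for all $H$.
\end{pf}

In a tree every edge is a cut, so the lemma forces consensus for every $n$. The following fact is contained in \cite[Theorem 2.3]{LLZ}.

\begin{lem}\label{hemi}
A critical point at which every $\re U_i$ is positive definite is a consensus.
\end{lem}
\begin{pf}
Put $R_i=(\sum_ja_{ij})I-\Lambda_i=\frac12\sum_ja_{ij}(U_i-U_j)(U_i-U_j)^*\succeq0$. Then $\sum_iR_iU_i=\sum_{i,j}a_{ij}(U_i-U_j)=0$. So $\sum_i\tr(R_i\re U_i)=0$, and every $R_i$ vanishes.
\end{pf}

\subsection{Dynamical Preliminaries}

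Global synchronization is defined in several ways in the literature. Our graphs will always fall into one of two extreme cases, on which these definitions agree.

\begin{defn}
A graph is \textbf{benign} on $G$ if every second-order critical point of $V_T$ is a consensus. A \textbf{trap} is a nonempty compact set $Z\subset G^N$ that contains no consensus, such that $V_T$ is constant on $Z$ and strictly larger at all other points of some neighborhood of $Z$.
\end{defn}

\begin{lem}\label{dyn}
If a graph is benign, then both \eqref{first} and \eqref{second} have almost global consensus, and every local minimum of $V_T$ is a consensus. If it has a trap, then all three statements fail.
\end{lem}
\begin{pf}
The statements on local minima are immediate, and the rest is standard. Since $V_T$ is analytic, each trajectory of \eqref{first} converges to a critical point by the \L ojasiewicz inequality. For \eqref{second}, follow \cite{HJ} and use the analytic function
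\[
H=k_PV_T+\tfrac12|\dot U|^2+\sigma\langle\grad V_T,\dot U\rangle
\]
with a small $\sigma>0$. Along a trajectory the velocity is bounded, and $-\dot H$ is at least a constant times $(|\dot U|+|\grad V_T|)^2$. Both $|\grad H|$ and the speed in the tangent bundle are at most a constant times $|\dot U|+|\grad V_T|$. So the \L ojasiewicz inequality for $H$ again gives convergence to an equilibrium.

In a benign graph, the Hessian at a non-consensus critical point has an eigenvalue $\mu<0$. The linearization of either flow then has a positive eigenvalue, namely $-k_P\mu$ or a root of $z^2+k_Dz+k_P\mu$. By the centre-stable manifold theorem \cite{Shub}, the equilibrium has a neighborhood in which only a null set of states remains for all positive time. Countably many such neighborhoods cover these equilibria. Pulling the null sets back by integer times shows that almost no trajectory converges to one of them.

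If $Z$ is a trap, take a small compact neighborhood of $Z$ that contains no consensus. The minimum of $V_T$ on its boundary exceeds $V_T(Z)$. The function $V_T$ is nonincreasing along \eqref{first}, and $k_PV_T+\frac12|\dot U|^2$ is nonincreasing along \eqref{second}. So an open set of initial states never leaves this neighborhood.
\end{pf}

\subsection{Review of the Theorem $\mathrm{MIP}^*=\mathrm{RE}$}

For finite sets $\mathcal X$ and $\mathcal A$, a \emph{family of measurements} of dimension $r\geq1$ consists of $r\times r$ projections $P_u$, $u\in\mathcal X\times\mathcal A$, with $\sum_aP_{(x,a)}=I$ for every $x$.

\begin{thm}\label{mip}\cite{JNVWY}
From a Turing machine one can compute finite sets $\mathcal X$, $\mathcal A$ and $\mathcal F\subset(\mathcal X\times\mathcal A)^2$ with the following properties.
\begin{itemize}
\item If the machine halts on the empty input, some family of measurements satisfies $P_uP_w=0$ for all $(u,w)\in\mathcal F$.
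\item If it does not, every family of measurements, of any dimension $r$, satisfies $\sum_{(u,w)\in\mathcal F}\tr(P_uP_w)\geq r/2$.
\end{itemize}
\end{thm}

The theorem is usually stated for a two-player game, which has a perfect finite-dimensional synchronous strategy in the first case and quantum value at most $1/2$ in the second; see also \cite{MNY}. Here $\mathcal F$ lists the losing answers to the question pairs that have positive probability. A family of measurements, used on a maximally entangled state, loses with probability at most $r^{-1}\sum_{\mathcal F}\tr(P_uP_w)$.

\section{The notion of Projection Systems}

\begin{defn}
A \textbf{projection system} is a $\nu\times\kappa$ matrix $\ell=(\ell_{ev})$ of nonnegative rational numbers. A \textbf{$\delta$-solution} of dimension $r\geq1$ consists of $r\times r$ complex projections $P_1,\ldots,P_\kappa$ with
\begin{align*}
\Big\|\sum_{v=1}^\kappa\ell_{ev}P_v-I\Big\|_F\leq\delta\sqrt r,\qquad e=1,\ldots,\nu .
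\end{align*}
A \textbf{solution} is a $0$-solution.
\end{defn}

Exact relations of this kind, with coefficients $0$ and $1$, were used for an undecidability result by Fritz \cite{Fritz}. We need a version with a gap. The rounding step in its proof is of a known type \cite{KPS,MSS}, and is included to make the constant explicit.

\begin{lem}\label{halt}
From a Turing machine one can compute a projection system and a rational $\delta>0$ such that the system has a solution if the machine halts, and has no $\delta$-solution otherwise.
\end{lem}
\begin{pf}
Take the data of Theorem \ref{mip}, with $\mathcal A=\{1,\ldots,A\}$. Impose $\sum_aP_{(x,a)}=I$ for each $x$. For each $(u,w)\in\mathcal F$, introduce a new variable and impose $P_u+P_w+P_{uw}=I$. If the machine halts, this system has a solution.

Let $\delta=1/(250(|\mathcal F|+1)A^6)$, and suppose that there is a $\delta$-solution of dimension $r$. If $S$ is the left side of a relation and $P,P'$ are two of its summands, then
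\begin{align}
\|PP'\|_F^2=\tr(PP')\leq\tfrac12\tr(S^2-S)\leq\tfrac12(1+\delta)\delta r\leq\delta r. \label{orth}
\end{align}
Fix $x$ and write $P_a=P_{(x,a)}$, $S=\sum_aP_a$ and $H=\sum_aaP_a$. By \eqref{orth}, $\|(H-aI)P_a\|_F\leq A^2\sqrt{\delta r}$. Assign each eigenvalue of $H$ to a nearest element of $\mathcal A$, and let $\Pi_a$ be the resulting spectral projections. They sum to $I$, and $\|\Pi_bP_a\|_F\leq2A^2\sqrt{\delta r}$ for $b\neq a$. The identity
\[
\Pi_a-P_a=\Pi_a(I-S)+\sum_{b\neq a}(\Pi_aP_b-\Pi_bP_a)
\]
gives $\|\Pi_a-P_a\|_F\leq5A^3\sqrt{\delta r}$.

Doing this for every $x$ produces a family of measurements. By \eqref{orth}, it satisfies $\|\Pi_u\Pi_w\|_F\leq11A^3\sqrt{\delta r}$ for $(u,w)\in\mathcal F$. Thus $\sum_{\mathcal F}\tr(\Pi_u\Pi_w)<r/2$, and the machine halts.
\end{pf}

The following estimate will be used twice.

\begin{lem}\label{pair}
If $P,P',P_0$ are projections and $D=P+P'-P_0$, then $\|P_0^\perp P\|_F\leq3\|D\|_F$.
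\end{lem}
\begin{pf}
With $S=P+P'$, we have $PP'+P'P=S^2-S=(S-I)D+DP_0$. The right side has Frobenius norm at most $2\|D\|_F$. Since $\langle PP',P'P\rangle=\|PP'P\|_F^2\geq0$, it follows that $\|P'P\|_F\leq2\|D\|_F$. Finally, $P_0^\perp P=DP-P'P$.
\end{pf}

\section{A Loop that Stores a Projection}

Fix an integer $m\geq10$ and put $M=2m$. The \emph{loop} has vertices $-m,\ldots,m$. Consecutive vertices are joined by edges of weight $1$, and $m$ is joined to $-m$ by a weak edge of weight $b$. The vertex $0$ is the \emph{root}, and we keep $U_0=I$. Denote the potential of the loop by $V_L$.

\subsection{Choice of the weak edge}

On the circle, the configuration $U_j=e^{\ii jt}$ is critical exactly when $f(t)=0$, where
\begin{align*}
f(t)=\sin t+b\sin Mt=(1-bh(t))\sin t,\qquad h(t)=-\frac{\sin Mt}{\sin t}.
\end{align*}
The function $h$ is a polynomial in $\cos t$ with integer coefficients. It is nonpositive on $[0,\pi/M]$ and positive on $(\pi/M,2\pi/M)$, and it satisfies
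\[
h''+2h'\cot t+(M^2-1)h=0 .
\]
Thus $h''<0$ at each critical point in $(\pi/M,2\pi/M)$, so there is exactly one such point, $\theta_*$. The same equation shows that $h'^2+(M^2-1)h^2$ is strictly decreasing on $(0,\pi/2]$. Hence $\theta_*$ is the unique maximizer of $h$ on $[0,\pi/2]$, and
\begin{align}
h(\theta_*)-h(t)\geq(t-\theta_*)^2/C\qquad(0\leq t\leq\pi/2) \label{peak}
\end{align}
for some $C$ depending on $m$. Also $h(\theta_*)\geq h(3\pi/2M)\geq2M/3\pi>4$.

Let $\eta>0$ be a small rational number. Choose $\theta\in[\theta_*+\eta^2,\theta_*+2\eta^2]$ with rational cosine, and set
\begin{align*}
b=1/h(\theta),\qquad c=\cos\theta,\qquad s=\sin\theta,\qquad\beta=1-c .
\end{align*}
The numbers $b$ and $\beta$ are rational.

\medskip
\noindent\textbf{Convention on constants.} From here to the end of Section \ref{sec:trap}, $C$ and the constants implied by $O(\cdot)$ depend only on $m$ and on the projection system under discussion. They never depend on $n$ or $\eta$. For matrices, $O(\cdot)$ refers to the operator norm. We take $\eta$ below a threshold that has the same dependence.

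These constants and this threshold are computable. Indeed, $\cos\theta_*$ is an explicit algebraic number, and the constant in \eqref{peak} comes from the minimum of a positive computable function on a compact interval. All later constants are obtained from these data by the explicit norm inequalities and Taylor estimates in the proofs.

\begin{lem}\label{scalar}
We have $\pi/M<\theta<2\pi/M$ and $1/M\leq b\leq1/4$. Moreover:
\begin{enumerate}[(i)]
\item $f(\theta)=0$ and $\eta^2/C\leq f'(\theta)\leq C\eta^2$;
\item $f\geq-C\eta^4$ on $[0,\pi/2]$;
\item if $|t|\leq\pi/2$ and $f(t)=O(\eta^3)$, then $t$ is within $O(\eta)$ of $\{-\theta,0,\theta\}$.
\end{enumerate}
\end{lem}
\begin{pf}
The first bounds follow from the choice of $\theta$ and from $|h|\leq M$. Write $f(t)=b(h(\theta)-h(t))\sin t$. Then (i) follows from $h''(\theta_*)<0$, and (ii) from $h(\theta_*)-h(\theta)=O(\eta^4)$. In (iii) we may take $t\geq0$, since $f$ is odd. If $t\leq\pi/M$, then $f(t)\geq\sin t$, so $t=O(\eta^3)$. Otherwise $h(\theta_*)-h(t)=O(\eta^3)$, and \eqref{peak} applies.
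\end{pf}

Thus the wound state has stiffness of order $\eta^2$, but resists an unwinding force of order at most $\eta^4$. The coupling between loops will have the intermediate size $\eta^3$.

\subsection{Stability of the stored projection}

\begin{lem}\label{bott}
The configurations $U_j=e^{\ii j\theta P}$, with $P$ ranging over the $n\times n$ projections of a given rank, form a compact manifold of critical points of $V_L$. On the normal spaces of this manifold, the Hessian of $V_L$ is at least $\eta^2/C$.
\end{lem}
\begin{pf}
The set is an embedded Grassmannian, and its points are critical because $f(0)=f(\theta)=0$. Take $P$ diagonal, with entries $p_a\in\{0,1\}$, and consider the variation
\[
U_j(t)=e^{\ii j\theta P/2}\,e^{\ii tH_j}\,e^{\ii j\theta P/2},\qquad H_j=H_j^*,\quad H_0=0 .
\]
Its squared speed is $\sum_j\|H_j\|_F^2$. For an edge $\{j,k\}$, put $\alpha=(j-k)\theta$ and $\Omega=e^{\ii\alpha P/2}$. The contribution of this edge to the second derivative is its weight times
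\[
\re\tr\big(\Omega^2(H_j^2+H_k^2)\big)-2\re\tr(\Omega H_j\Omega H_k).
\]
So the Hessian is the sum, over matrix positions $(a,a')$, of the following forms in $z_j=(H_j)_{aa'}$:
\[
\sum_{\{j,k\}}a_{jk}\Big[\frac{\cos\alpha p_a+\cos\alpha p_{a'}}2\big(|z_j|^2+|z_k|^2\big)-2\cos\frac{\alpha(p_a+p_{a'})}2\re(z_j\bar z_k)\Big].
\]
Only three forms occur, and none depends on $n$. Put $\Sigma=\sum_{j=1-m}^m|z_j-z_{j-1}|^2$. Since $z_0=0$, we have $\Sigma\geq\sum_j|z_j|^2/C$.

If $p_a=p_{a'}=0$, the form is at least $\Sigma$.

If $p_a=p_{a'}=1$, it equals $c\Sigma+b\cos(M\theta)|z_m-z_{-m}|^2$. Since $|z_m-z_{-m}|^2\leq M\Sigma$, this is at least $\min\{c,f'(\theta)\}\Sigma\geq\eta^2\Sigma/C$.

If $p_a\neq p_{a'}$, the vector $u_j=\sin(j\theta/2)$ is in the kernel of the form. Indeed, the kernel equation for $0<|j|<m$ is $u_{j-1}+u_{j+1}=2\cos(\theta/2)u_j$, and for $j=\pm m$ it reduces to $\cos(m\theta/2)f(\theta)=0$. The form therefore equals
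\[
\sum_{\{j,k\}\not\ni0}a_{jk}\cos(\alpha/2)\,u_ju_k\Big|\frac{z_j}{u_j}-\frac{z_k}{u_k}\Big|^2 ,
\]
where the sum is over the edges of the path $1,\ldots,m,-m,\ldots,-1$. Each coefficient is at least $1/C$. For the weak edge, this holds because $u_mu_{-m}<0$ and $\pi/2<m\theta_*<\pi$. Hence the form is at least $\sum_j|z_j|^2/C$ on the orthogonal complement of $u$. The multiples of $u$ in these positions are exactly the variations obtained by conjugating $P$, that is, the tangent vectors of the Grassmannian.
\end{pf}

\section{Consensus on Unitary Groups}

\subsection{The network}

Fix a projection system $\ell$ and a rational $\delta>0$. For every variable $v$, add a \emph{partner} $v'$ and the relation $P_v+P_{v'}=I$. Solutions extend to the enlarged system, and its $\delta$-solutions restrict to the original one. So we may assume that all the variables are paired in this way. In particular, $\sum_e\ell_{ev}\geq1$ for each $v$. Put
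\begin{align*}
\lambda=\max_e\sum_v\ell_{ev}\geq2,\qquad\text{and fix an integer}\qquad m\geq\max\{10,\,42\lambda^2\nu/\delta\}.
\end{align*}

Take loops numbered $v=0,1,\ldots,\kappa$ and identify their roots. Loop $0$ will represent the right side of the relations. Denote the agents by $U_{v,j}$, and translate so that the common root is at $I$. Define
\begin{align*}
Y_v=\tfrac12(U_{v,1}-U_{v,-1}),\qquad B_v=I-\tfrac12(U_{v,1}+U_{v,-1}).
\end{align*}
If $U_{v,j}=e^{\ii j\theta K}$ for a Hermitian $K$ with spectrum in $\{-1,0,1\}$, then $Y_v=\ii sK$ and $B_v=\beta K^2$. Put $p_{ev}=q_{ev}=\ell_{ev}$ for $v\geq1$, and $p_{e0}=-1$, $q_{e0}=\lambda$. The coupling is
\begin{gather*}
\Phi=\sum_{e=1}^\nu\big(\|\mathcal Y_e\|_F^2-\|\mathcal B_e\|_F^2\big),\\
\mathcal Y_e=\sum_{v=0}^\kappa p_{ev}Y_v,\qquad\mathcal B_e=\sum_{v=0}^\kappa q_{ev}B_v-(1+\lambda)\beta I .
\end{gather*}
The first term penalizes violations of the relations. The second makes all the springs attractive, and it will prevent the other loops from winding when loop $0$ does not.

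\begin{lem}\label{graph}
There is a connected graph with nonnegative rational weights, independent of $n$, whose total potential, with the root at $I$, is
\begin{align}
V_T=\sum_{v=0}^\kappa V_L(U_{v,\cdot})+\eta^3\Phi+\mathrm{constant}. \label{total}
\end{align}
Its weights differ by $O(\eta^3)$ from those of the uncoupled loops.
\end{lem}
\begin{pf}
Expand $\Phi$. For distinct vertices $(v,\sigma)$ and $(w,\tau)$ with $\sigma,\tau=\pm1$, the coefficient of $-\langle U_{v,\sigma},U_{w,\tau}\rangle$ is
\[
\tfrac12\sum_e(q_{ev}q_{ew}-\sigma\tau p_{ev}p_{ew}).
\]
This is nonnegative because $|p_{ev}|\leq q_{ev}$. The remaining nonconstant terms are rational multiples of $\langle I,U_{v,\pm1}\rangle$. They change the unit weights of the edges at the root by $O(\eta^3)$, so these weights stay positive.
\end{pf}

\subsection{Equilibrium Analysis}

Throughout this subsection, $U$ is a second-order critical point of \eqref{total} on $U(n)$. When a single loop is considered, we drop the index $v$ and write
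\[
W_j=U_jU_{j-1}^*,\qquad R=U_mU_{-m}^*=W_mW_{m-1}\cdots W_{1-m}.
\]

\begin{lem}\label{shape}
For each loop there are commuting Hermitian matrices $\Theta$ and $K$, with $\|\Theta\|\leq\pi/6$ and with either $K$ or $-K$ a projection, such that
\[
W_j=e^{\ii\Theta}+O(\eta^3),\qquad\Theta=\theta K+O(\eta),\qquad U_j=e^{\ii j\theta K}+O(\eta).
\]
\end{lem}
\begin{pf}
Apply Lemma \ref{cut} to $\{j,\ldots,m\}$ if $j\geq1$. If $j\leq0$, apply it to $\{-m,\ldots,j-1\}$ and take adjoints. In both cases,
\begin{align}
W_j+bR+O(\eta^3)\succeq0. \label{current}
\end{align}
Test this on a unit eigenvector of $W_j$. Since $b\leq1/4$, the eigenvalue is within $1/2$ of $[0,\infty)$, so its argument lies in $[-\pi/6,\pi/6]$. Consequently,
\[
W_j=\sqrt{I-(\im W_j)^2}+\ii\im W_j,\qquad\|\im W_j\|\leq\tfrac12 .
\]
By its power series, the right side is a Lipschitz function of $\im W_j$ in operator norm, with an absolute constant. By \eqref{current}, $\im W_j=-b\im R+O(\eta^3)$ for all $j$. Writing $W_1=e^{\ii\Theta}$ with $\|\Theta\|\leq\pi/6$, we obtain $W_j=e^{\ii\Theta}+O(\eta^3)$.

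It follows that $R=e^{\ii M\Theta}+O(\eta^3)$, and hence that $f(\Theta)=O(\eta^3)$. By Lemma \ref{scalar}(iii), rounding the eigenvalues of $\Theta/\theta$ gives a matrix $K$ with spectrum in $\{-1,0,1\}$ that satisfies the stated estimates.

Suppose that $K$ has unit eigenvectors $x$ and $y$ with eigenvalues $1$ and $-1$. On their span, the matrices $\bar U_j=e^{\ii j\theta K}$ lie on a great circle of $SU(2)$, which can be shrunk. Let $\bar U_j(t)$ equal
\[
(\cos t)\,\bar U_j+(\sin t)(xy^*-yx^*)
\]
on this plane, and $\bar U_j$ on its orthogonal complement. These matrices are unitary. The part of $V_L$ carried by the plane is at least $2\beta$ at $t=0$, and it is multiplied by $\cos^2t$. So the second derivative of $V_L(\bar U(t))$ at $0$ is at most $-4\beta$.

Now put $T_j(t)=\bar U_0(t)^*\bar U_j(t)\bar U_j^*$, and vary the actual loop by $T_j(t)U_j$. This fixes the root. The derivatives of the $T_j$ are supported on the plane and have norm $O(1)$. Hence, in the second derivative of the potential, replacing $\bar U_j$ by $U_j$ and including the coupling costs only $O(\eta)$. The result is at most $-4\beta+O(\eta)<0$, which is impossible at a second-order critical point.
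\end{pf}

Let $K_v$ be the matrix obtained from loop $v$, and put
\[
r_v=\tr K_v^2,\qquad D_e=\sum_{v\geq1}\ell_{ev}K_v-K_0 .
\]
The next lemma is the main estimate. Its errors are proportional to the ranks $r_v$ and not to $n$.

\begin{lem}\label{main}
$\displaystyle\sum_e\|D_e\|_F^2+\beta\sum_{v\geq0}r_v\leq6\beta\lambda^2\nu\,r_0$.
\end{lem}
\begin{pf}
Consider the variation $U_{v,j}(t)=e^{\ii jtK_v}U_{v,j}$, which tightens all the windings at once. A dot denotes the derivative at $t=0$. For loop $v$,
\[
\dot V_L=\sum_j\im\tr(KW_j)+bM\im\tr(KR).
\]
Write $W_j=e^{\ii H_j}e^{\ii\Theta}$ with $H_j$ Hermitian and $H_j=O(\eta^3)$, and expand to first order in the $H_j$. The matrix $K$ commutes with $\Theta$ and has trace norm $r_v$, so
\begin{align*}
\im\tr(KW_j)&=\tr(K\sin\Theta)+\tr(H_jK\cos\Theta)+O(\eta^6r_v),\\
\im\tr(KR)&=\tr(K\sin M\Theta)+\sum_j\tr(H_jK\cos M\Theta)+O(\eta^6r_v).
\end{align*}
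Therefore
\[
\dot V_L=M\tr\big(Kf(\Theta)\big)+\sum_j\tr\big(H_jKf'(\Theta)\big)+O(\eta^6r_v).
\]
Since $f$ is odd, Lemma \ref{scalar}(ii) gives $Kf(\Theta)\succeq-C\eta^4K^2$. On the range of $K$, the eigenvalues of $\Theta$ are $\pm\theta+O(\eta)$, so $Kf'(\Theta)$ has trace norm $O(\eta r_v)$ by Lemma \ref{scalar}(i). Thus $\dot V_L\geq-C\eta^4r_v$. Since $\dot V_T=0$, we conclude that
\begin{align}
\dot\Phi\leq C\eta\sum_{v\geq0}r_v. \label{fold}
\end{align}

On the other hand, by Lemma \ref{shape},
\begin{align*}
\dot Y_v&=\ii K_v(I-B_v)=\ii cK_v+K_vO(\eta),\\
\dot B_v&=-\ii K_vY_v=sK_v^2+K_vO(\eta).
\end{align*}
Put $S_e=\sum_{v\geq1}\ell_{ev}K_v^2$ and $T_e=S_e+\lambda K_0^2$. Then $\mathcal Y_e=\ii sD_e+O(\eta)$ and $\mathcal B_e=\beta(T_e-(1+\lambda)I)+O(\eta)$. Every term of $\dot\Phi$ contains a factor $K_v$, so
\begin{align}
\frac{\dot\Phi}{2s}=c\sum_e\|D_e\|_F^2+\beta\sum_e\tr\big((1+\lambda)T_e-T_e^2\big)+O\Big(\eta\sum_{v\geq0}r_v\Big). \label{force}
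\end{align}
As $0\preceq S_e\preceq\lambda I$, we have $\tr T_e^2\leq\lambda\tr S_e+3\lambda^2r_0$, and hence
\[
\tr\big((1+\lambda)T_e-T_e^2\big)\geq\tr S_e+r_0-3\lambda^2r_0 .
\]
Also $\sum_e\tr S_e\geq\sum_{v\geq1}r_v$. So \eqref{fold} and \eqref{force} give
\[
c\sum_e\|D_e\|_F^2+(\beta-C\eta)\sum_{v\geq0}r_v\leq3\beta\lambda^2\nu\,r_0 .
\]
The result follows because $c\geq1/2$ and, for small $\eta$, $C\eta\leq\beta/2$.
\end{pf}

\begin{lem}\label{sound}
If $U$ is not a consensus, then $\ell$ has a $\delta$-solution of dimension at most $n$.
\end{lem}
\begin{pf}
If $r_0=0$, then Lemma \ref{main} shows that every $K_v$ vanishes. All agents are then $I+O(\eta)$, and Lemma \ref{hemi} makes $U$ a consensus. So $r:=r_0\geq1$. After changing the sign of all the $K_v$ if necessary, $K_0=P_0$ is a projection of rank $r$. Since $\beta\leq\theta^2/2\leq\pi^2/2m^2$, Lemma \ref{main} gives
\[
\|D_e\|_F\leq\gamma\sqrt r,\qquad\gamma=6\lambda\sqrt\nu/m .
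\]
Let $A_v$ be the compression of $K_v$ to the range of $P_0$. Then $\|\sum_{v\geq1}\ell_{ev}A_v-I\|_F\leq\gamma\sqrt r$. We claim that each $A_v$ is within $6\gamma\sqrt r$ of a projection in Frobenius norm. Let $v'$ be the partner of $v$.

Suppose first that one of the pair is negative semi-definite, say $K_v\preceq0$. The matrices $-A_v$ and $I-A_{v'}$ are positive semi-definite, and their sum has Frobenius norm at most $\gamma\sqrt r$. So $A_v$ and $A_{v'}$ are within $\gamma\sqrt r$ of $0$ and $I$, respectively.

Otherwise, $K_v$ and $K_{v'}$ are both projections. By Lemma \ref{pair},
\[
\|A_v-A_v^2\|_F=\|P_0K_vP_0^\perp K_vP_0\|_F\leq3\gamma\sqrt r .
\]
Each $a\in[0,1]$ is within $2(a-a^2)$ of $\{0,1\}$, so rounding the eigenvalues of $A_v$ proves the claim.

The resulting projections satisfy each relation with error at most $(1+6\lambda)\gamma\sqrt r$. By the choice of $m$, this is at most $\delta\sqrt r$.
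\end{pf}

\subsection{Stability of the Encoded Solutions}\label{sec:trap}

\begin{lem}\label{complete}
If $\ell$ has a solution of dimension $r\leq n$, then the graph of Lemma \ref{graph} has a trap on $U(n)$.
\end{lem}
\begin{pf}
Extend the solution by zero to $\mathbb C^n$, and let $P_0$ be the projection onto $\mathbb C^r$. Let $\mathcal M$ be the manifold of all configurations $U_{v,j}=e^{\ii j\theta P_v}$ in which the projections $P_0,\ldots,P_\kappa$ have the same ranks as these. On $\mathcal M$, put
\[
D_e=\sum_{v\geq1}\ell_{ev}P_v-P_0,\qquad\Delta^2=\sum_e\|D_e\|_F^2,\qquad Z=\{\Delta=0\}.
\]
The set $Z$ is compact and nonempty. It contains no consensus because $P_0\neq0$.

On $\mathcal M$ we have $\mathcal Y_e=\ii sD_e$ and $\mathcal B_e=\beta(D_e-(1+\lambda)P_0^\perp)$. Since $s^2-\beta^2=2c\beta$,
\begin{align}
\Phi=\Phi_0+2c\beta\Delta^2+2\beta^2(1+\lambda)\sum_e\tr(D_eP_0^\perp)\geq\Phi_0+2c\beta\Delta^2, \label{onM}
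\end{align}
where $\Phi_0=-\nu\beta^2(1+\lambda)^2(n-r)$. The inequality holds because $\tr(D_eP_0^\perp)=\sum_{v\geq1}\ell_{ev}\tr(P_vP_0^\perp)\geq0$. In particular, $V_T$ is constant on $Z$.

Next we show that $|\grad\Phi|\leq C\Delta$ on $\mathcal M$. The Euclidean gradient of $\Phi$ in the variable $U_{v,\pm1}$ is $\sum_e(\pm p_{ev}\mathcal Y_e+q_{ev}\mathcal B_e)$. This is a bounded real multiple of $P_0^\perp$, plus a matrix of Frobenius norm at most $C\Delta$. The tangential part of $P_0^\perp$ at $U_{v,\pm1}$ has the same norm as the skew-Hermitian part of
\[
P_0^\perp U_{v,\pm1}^*=P_0^\perp+(e^{\mp\ii\theta}-1)P_0^\perp P_v .
\]
That part vanishes for $v=0$. For $v\geq1$, it has Frobenius norm at most $C\Delta$ by Lemma \ref{pair}. This proves the gradient bound.

The second derivative of $\Phi$ along unit-speed geodesics is at most $C$ in absolute value. Indeed, up to a constant, $\Phi$ is a linear combination of the functions $\langle U_i,U_j\rangle$. Along $e^{tX_i}U_i$, the second derivative of such a function is bounded by $(\|X_i\|_F+\|X_j\|_F)^2$.

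Now let $U$ lie at a small distance $\rho$ from $\mathcal M$, and evaluate $\Delta$ at the nearest point of $\mathcal M$. The last two bounds and \eqref{onM} give
\[
\Phi(U)-\Phi_0\geq2c\beta\Delta^2-C\Delta\rho-C\rho^2\geq c\beta\Delta^2-C'\rho^2,
\]
where $C'$ is another constant of the same kind. By Lemma \ref{bott} and Taylor's theorem, the sum of the loop potentials exceeds its value on $\mathcal M$ by at least $\eta^2\rho^2/C$. The neighborhood on which this holds may depend on $n$, but $C$ does not. Hence
\[
V_T(U)-V_T(Z)\geq\big(\eta^2/C-C'\eta^3\big)\rho^2+\eta^3c\beta\Delta^2 .
\]
For small $\eta$, this is positive unless $U\in Z$. Allowing the root to move, the union of the left translates of $Z$ is a trap.
\end{pf}

\subsection{Unweighted Graphs}

On the circle, it is a known device to replace weights by groups of vertices \cite{Taylor15,Canale}. We need a version that works in all dimensions at once and preserves degenerate minima. The test directions $Z-UZ^*U$ used below, and again in Section \ref{sec:rot}, are of the kind used in \cite{MTG,MB}.

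Let a graph have integer weights, and put $\omega=\max_i\sum_ja_{ij}$ and $L=6\omega+1$. Its \emph{blow-up} is the following unweighted graph. Replace each vertex $i$ by a clique $\{i\}\times\mathbb Z/L\mathbb Z$. For $i<j$, join $(i,k)$ to $(j,k')$ when $k'-k\in\{0,\ldots,a_{ij}-1\}$. Each vertex of clique $i$ then has exactly $a_{ij}$ neighbors in clique $j$. On configurations that are constant on cliques, the potential of the blow-up is $\widehat V_T=LV_T$.

\begin{lem}\label{blow}
If a graph with integer weights is benign on $U(n)$, so is its blow-up. If it has a trap on $U(n)$, so does its blow-up.
\end{lem}
\begin{pf}
For the first claim, it suffices to show that each second-order critical point of $\widehat V_T$ is constant on cliques. Let $U_k$ be the agents of one clique, and let $S=\sum_kU_k$. Let $F_k$ be the sum of the neighbors of $k$ outside the clique, so that $\|F_k\|\leq\omega$. By Lemma \ref{cut},
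\[
H_k:=(S+F_k)U_k^*=\Lambda_k+I\succeq0 .
\]
For variations within the clique, \eqref{hess} becomes $\sum_k\langle\xi_k,H_k\xi_k\rangle-\|\sum_k\xi_k\|_F^2$.

Let $\sigma$ be the least singular value of $S$. Take unit vectors with $Sy=\sigma x$ and $S^*x=\sigma y$, and put $X=xy^*$. Average the Hessian over the two tangent vectors $\xi_k=X-U_kX^*U_k$ and $\xi_k=\ii(X+U_kX^*U_k)$. The cross terms cancel, and we obtain
\[
0\leq\sum_k\big(x^*H_kx+y^*U_k^*H_kU_ky\big)-L^2\leq2L(\sigma+\omega)-L^2 .
\]
Thus $\sigma\geq L/2-\omega$, and so $H_k\succeq(L/2-2\omega)I$.

Choose the clique and the indices $k,k'$ for which $D=U_k-U_{k'}$ has the largest Frobenius norm. The sums $F_k$ and $F_{k'}$ contain equally many agents of each other clique, so $\|F_k-F_{k'}\|_F\leq\omega\|D\|_F$. Since $F_k-F_{k'}=H_kU_k-H_{k'}U_{k'}$,
\[
\omega\|D\|_F^2\geq\langle F_k-F_{k'},D\rangle=\tfrac12\tr\big((H_k+H_{k'})DD^*\big)\geq(L/2-2\omega)\|D\|_F^2 .
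\]
As $L>6\omega$, this forces $D=0$.

For the second claim, let $Z$ be a trap, and let $\widehat Z$ be its copy among the configurations constant on cliques. Near $\widehat Z$, the mean of clique $i$ is invertible. Write its polar decomposition as $T_iO_i$, with $0\preceq T_i\preceq I$ and $O_i$ unitary. The configuration $O$ is then close to $Z$. Put $\tau_i=\tr(I-T_i)$.

The edges inside clique $i$ contribute $\frac12L^2\tr(I-T_i^2)\geq\frac12L^2\tau_i$ to the potential. By convexity, the edges between cliques $i$ and $j$ contribute at least
\[
\tfrac12La_{ij}\|T_iO_i-T_jO_j\|_F^2\geq\tfrac12La_{ij}\big(\|O_i-O_j\|_F^2-4\tau_i-4\tau_j\big),
\]
where we used $\|O_i-O_j\|\leq2$. Therefore
\[
\widehat V_T\geq LV_T(O)+\tfrac12L(L-4\omega)\sum_i\tau_i\geq LV_T(Z).
\]
Equality requires $O\in Z$ and every $\tau_i=0$, which means that the configuration lies in $\widehat Z$. So $\widehat Z$ is a trap.
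\end{pf}

\subsection{Undecidability of Almost Global Consensus}

\begin{thm}\label{real}
From a projection system $\ell$ and a rational $\delta>0$, one can compute a connected unweighted graph with the following properties for every $n\geq1$.
\begin{itemize}
\item If $\ell$ has a solution of dimension at most $n$, the graph has a trap on $U(n)$.
\item If $\ell$ has no $\delta$-solution of dimension at most $n$, the graph is benign on $U(n)$.
\end{itemize}
\end{thm}
\begin{pf}
Compute $m$, then a sufficiently small $\eta$, then $\cos\theta$ and the rational weights of Lemma \ref{graph}. None of these depends on $n$. The weighted graph has both properties by Lemmas \ref{sound} and \ref{complete}. Multiply its weights by a common denominator and apply Lemma \ref{blow}.
\end{pf}

\begin{thm}\label{undec}
From a Turing machine one can compute a connected unweighted graph that is benign on every $U(n)$ if the machine does not halt, and has a trap on $U(n)$ for all large $n$ if it halts.

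Consequently, for each of the following properties, the set of connected unweighted graphs that have it on every $U(n)$ is not recursively enumerable, and in particular is undecidable:
\begin{enumerate}[(a)]
\item the first-order flow \eqref{first} has almost global consensus;
\item the second-order flow \eqref{second} has almost global consensus;
\item every local minimum of $V_T$ is a consensus;
\item the graph is benign.
\end{enumerate}
For (c) and (d), the set is $\Pi^0_1$-complete.
\end{thm}
\begin{pf}
The first statement follows from Lemma \ref{halt} and Theorem \ref{real}. By Lemma \ref{dyn}, it reduces the set of non-halting machines to each of the four sets. For a given graph and a given $n$, properties (c) and (d) are first-order sentences about the real numbers, and so are decidable by Tarski's theorem \cite{Tarski}. Hence the graphs that fail (c), or (d), for some $n$ can be enumerated.
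\end{pf}

\begin{cor}\label{busy}
For every computable function $\varphi:\mathbb N\to\mathbb N$, there is a connected unweighted graph, on some number $N$ of vertices, that is benign on $U(n)$ for all $n\leq\varphi(N)$ and has a trap on $U(n)$ for all large $n$.
\end{cor}
\begin{pf}
Otherwise one could decide whether a machine halts by testing, for each $n\leq\varphi(N)$, whether its graph is benign on $U(n)$.
\end{pf}

The dimension at which synchronization is lost can also be prescribed exactly.

\begin{thm}\label{threshold}
For every $d\geq1$, there is a connected unweighted graph that is benign on $U(n)$ for $n<d$ and has a trap on $U(n)$ for $n\geq d$.
\end{thm}
\begin{pf}
Apply Theorem \ref{real} to the single relation
\[
\frac d{d+1}(P_1+\cdots+P_{d+1})=I,\qquad\delta=\frac1{d(d+1)} .
\]
The projections onto the lines through the vertices of a centred regular simplex give a solution of dimension $d$. For a $\delta$-solution of dimension $r<d$, taking traces gives
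\[
\Big|d\sum_v\tr P_v-(d+1)r\Big|\leq(d+1)\delta r<1 .
\]
The left side is an integer, so it vanishes. Then $d$ divides $r$, which is impossible.
\end{pf}

\section{Consensus on Rotation Groups}\label{sec:rot}

For rotations, the number of agents limits the dimension in which a stable pattern can live.

\begin{thm}\label{rot}
Let $U$ be a second-order critical point of $V_T$ on $SO(n)$, for a connected weighted graph on $N$ vertices, translated so that $U_1=I$. Then the $U_i$ fix pointwise a common subspace of codimension at most $N-1$.
\end{thm}
\begin{pf}
For unit vectors $x,y\in\mathbb R^n$, put $u_i=U_iy$, $w_i=U_i^Tx$ and $t_i=x^TU_iy$. The matrix $\xi_i=xy^T-u_iw_i^T$ is tangent at $U_i$, because $\xi_iU_i^T=xu_i^T-u_ix^T$. Using the symmetry of $\Lambda_i$, we find
\begin{align*}
\langle\xi_i,\xi_j\rangle&=1-t_i^2-t_j^2+(u_i^Tu_j)(w_i^Tw_j),\\
\langle\xi_i,\Lambda_i\xi_i\rangle&=\sum_ja_{ij}\big(w_i^Tw_j+u_i^Tu_j-2t_it_j\big).
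\end{align*}
So \eqref{hess} gives
\begin{align}
0\leq\sum_{i,j}a_{ij}\Big[(t_i-t_j)^2-(1-u_i^Tu_j)(1-w_i^Tw_j)\Big]. \label{so}
\end{align}
Choose $y$ outside the kernels of all the nonzero matrices $U_i-U_j$. Let $\mathcal W$ be the span of the vectors $(U_i-I)y$ for $i=2,\ldots,N$. If $x\perp\mathcal W$, all the $t_i$ are equal. Then \eqref{so} shows that $u_i=u_j$ or $w_i=w_j$ on every edge. By the choice of $y$, the first alternative implies $U_i=U_j$, and hence the second. As the graph is connected, $w_i=w_1=x$ for all $i$. Thus every $U_i$ fixes $\mathcal W^\perp$ pointwise.
\end{pf}

\begin{cor}\label{rotdec}
A connected weighted graph on $N\geq2$ vertices is benign on every $SO(n)$ if and only if it is benign on $SO(n)$ for all $n<N$. The same holds for the property that every local minimum is a consensus. For rational weights, it is decidable whether either property holds on all $SO(n)$.
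\end{cor}
\begin{pf}
By Theorem \ref{rot}, a non-consensus second-order critical point on $SO(n)$ with $n\geq N$ lies, after translation and conjugation, in $SO(N-1)^N$. It is a second-order critical point there too, and it is a local minimum there if it was one originally. Tarski's theorem decides the finitely many cases $n<N$.
\end{pf}

\section{Conclusion and Future Work}

For the trace potential, the graphs that synchronize on all unitary groups, as trees do, have no decidable description. Synchronization on finitely many unitary groups never guarantees it on all of them. Sufficient conditions that hold in every dimension remain possible, but any effective family of them must miss some synchronizing graph. On the rotation groups, the corresponding question about local minima reduces to fewer than $N$ groups.

Several questions remain. The graphs constructed here are very large, and the smallest graph that synchronizes on the circle but not on $U(2)$ is unknown to us. We do not know whether undecidability persists when the minimum degree is a fixed fraction of $N$, or for other bi-invariant potentials. It would also be useful to know how far the dimension $N-1$ in Corollary \ref{rotdec} can be lowered.

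\begin{thebibliography}{99}

\bibitem{expanders}
P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza, S.~H. Strogatz, and A.~Townsend.
\newblock Expander graphs are globally synchronizing.
\newblock arXiv:2210.12788, 2022.

\bibitem{Canale}
E.~Canale.
\newblock From weighted to unweighted graphs in synchronizing graph theory.
\newblock arXiv:2209.06362, 2022.

\bibitem{DeVille}
L.~DeVille.
\newblock Synchronization and stability for quantum {K}uramoto.
\newblock {\em J. Stat. Phys.}, 174(1):160--187, 2019.

\bibitem{Fritz}
T.~Fritz.
\newblock Quantum logic is undecidable.
\newblock {\em Arch. Math. Logic}, 60:329--341, 2021.

\bibitem{HJ}
A.~Haraux and M.~A. Jendoubi.
\newblock Convergence of solutions of second-order gradient-like systems with analytic nonlinearities.
\newblock {\em J. Differential Equations}, 144:313--320, 1998.

\bibitem{JNVWY}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen.
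\newblock $\mathrm{MIP}^*=\mathrm{RE}$.
\newblock {\em Commun. ACM}, 64(11):131--138, 2021. Full version: arXiv:2001.04383.

\bibitem{KST}
M.~Kassabov, S.~H. Strogatz, and A.~Townsend.
\newblock Sufficiently dense {K}uramoto networks are globally synchronizing.
\newblock {\em Chaos}, 31:073135, 2021.

\bibitem{KPS}
S.-J. Kim, V.~Paulsen, and C.~Schafhauser.
\newblock A synchronous game for binary constraint systems.
\newblock {\em J. Math. Phys.}, 59:032201, 2018.

\bibitem{LZ}
S.~Lepsveridze and S.~Zhang.
\newblock Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing.
\newblock arXiv:2608.20010, 2026.

\bibitem{LLZ}
X.~Liu, J.~Lu, and J.~Zhu.
\newblock Equilibria and synchronization of quantum oscillator networks.
\newblock arXiv:2612.16360, 2026.

\bibitem{Lohe}
M.~A. Lohe.
\newblock Non-{A}belian {K}uramoto models and synchronization.
\newblock {\em J. Phys. A}, 42(39):395101, 2009.

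\bibitem{MSS}
L.~Man\v{c}inska, P.~Spaas, and T.~Spirig.
\newblock Gap-preserving reductions and {RE}-completeness of independent set games.
\newblock arXiv:2505.05253, 2025.

\bibitem{Markdahl}
J.~Markdahl.
\newblock Synchronization on {R}iemannian manifolds: Multiply connected implies multistable.
\newblock {\em IEEE Trans. Automat. Control}, 66(9):4311--4318, 2021.

\bibitem{MTG}
J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves.
\newblock High-dimensional {K}uramoto models on {S}tiefel manifolds synchronize complex networks almost globally.
\newblock arXiv:1807.10233, 2018.

\bibitem{MB}
A.~D. McRae and N.~Boumal.
\newblock Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs.
\newblock arXiv:2307.02941, 2023.

\bibitem{MNY}
H.~Mousavi, S.~S. Nezhadi, and H.~Yuen.
\newblock Nonlocal games, compression theorems, and the arithmetical hierarchy.
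\newblock In {\em Proc. 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{OK}
K.~P. O'Keeffe.
\newblock Below 3/4: {K}uramoto networks with connectivity 0.717 are globally synchronizing.
\newblock arXiv:2612.02130, 2026.

\bibitem{SBM}
R.~Seshan, R.~N. Banavar, and A.~D. Mahindrakar.
\newblock A unified framework for consensus and synchronization on {L}ie groups admitting a bi-invariant metric.
\newblock arXiv:2209.00345, 2022.

\bibitem{Shub}
M.~Shub.
\newblock {\em Global Stability of Dynamical Systems}.
\newblock Springer, 1987.

\bibitem{Tarski}
A.~Tarski.
\newblock {\em A Decision Method for Elementary Algebra and Geometry}.
\newblock University of California Press, 1951.

\bibitem{Taylor12}
R.~Taylor.
\newblock There is no non-zero stable fixed point for dense networks in the homogeneous {K}uramoto model.
\newblock {\em J. Phys. A}, 45(5):055102, 2012.

\bibitem{Taylor15}
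R.~Taylor.
\newblock Finding non-zero stable fixed points of the weighted {K}uramoto model is {NP}-hard.
\newblock arXiv:1502.06688, 2015.

\end{thebibliography}

\end{document}
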